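# Sharp Tensor Reduction Error Bounds – Applications to Tucker and D-1 Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential truncation of $d$ indices of a tensor computes $d$ lists of eigenvalues. The known bounds use the sums of the discarded eigenvalues to locate the optimal squared error within a factor $d$. We prove a stronger lower bound from the same lists, valid for every real tensor. For D-1 factorization, where a data index is left uncompressed, the bound is the best possible: for all admissible lists, every value between it and the known upper bound is the optimal error of some data set. For fully compressed tensors of order $d\ge3$, the bound is attained after the eigenvalues are split into equal parts and the sizes are scaled accordingly. As consequences, the factor $d$ improves to the sharp value $1+\rho_1+\dots+\rho_{d-1}$, where $\rho_i\le1$ is the eigenvalue ratio at the $i$-th cut, and to at most $(1+\sqrt{2d-1})/2$ for log-convex eigenvalue tails. With no assumption on the spectra, the squared error averaged over all subspace sizes $1\le k_i\le K_i$ is at most twice the averaged optimum, for every order $d$.

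## 1. Introduction

Images, videos and other multiway data are commonly compressed by projecting each index onto a small subspace. For matrices, the Eckart-Young theorem [6] gives the optimal error in terms of eigenvalues. For the Tucker model [13], eigenvalues give only bounds. De Lathauwer *et al.* [3] bounded the error of the truncated high order SVD (HOSVD). Ye [15] and Ding and Ye [5] treated collections of matrices. Ding, Huang and Luo [4, Theorems 1 and 4] truncated one index after another and showed that the optimal squared error lies between the first discarded eigenvalue sum and the total of all discarded sums. Their result also covers D-1 factorization, in which the data index is not compressed. The procedure is now called sequentially truncated HOSVD [14]. Like the truncated HOSVD, it is within a factor $d$ of the optimal squared error when $d$ indices are compressed [9, 11, 14]. Fahrbach and Ghadiri [7] proved that this factor is tight for $d\ge3$, and it remains the guarantee used in recent work [12].

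These bounds use one number from each spectrum. In this paper we determine what the whole spectra say about the optimal error. The idea is that a competing approximation can recover discarded directions only by giving up retained ones, and the eigenvalues on the two sides of the cut set the rate of this exchange. We keep the procedure of [4] and always compare with the optimum at the same subspace sizes. Our results are the following.

1) We prove a lower bound that is never below that of [4]. It is strictly larger whenever the first cut has an eigenvalue gap and the two bounds of [4] differ (Theorem 1). It gives sharp replacements for the factor $d$ under gap or decay conditions (Theorem 4 and Proposition 8).

2) For D-1 factorization we find the exact set of optimal errors compatible with given spectra (Theorem 5). For fully compressed tensors of order at least three, the lower bound is attained after the spectra are replicated (Theorem 7).

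3) For every tensor, if the subspace sizes are uniform in a box $1\le k_i\le K_i$, the mean error is at most twice the mean optimum. The factor is $O(1+\log(1/\delta))$ outside a fraction $\delta$ of the box. Neither bound depends on $d$ (Theorem 9).

Whether a different polynomial-time algorithm has a better worst-case factor at prescribed sizes is a separate question [1, §6.1], which we do not address.

## 2. Error bounds for tensor factorization

All norms are Frobenius norms, all errors are squared, and all projectors are orthogonal.

### 2.1. 2D tensor: the tail function

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of a covariance matrix $YY^T$, and set $\lambda_m=0$ for $m>n$. Define

$$t(j)=\sum_{m>j}\lambda_m\qquad(j=0,1,2,\dots),$$

and extend $t$ to $[0,\infty)$ by linear interpolation. For a subspace size $1\le k\le n$, write

$$\tau=t(k),\qquad h=t(0)-\tau,\qquad \rho=\lambda_{k+1}/\lambda_k,$$

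with $\rho=0$ if $\tau=0$. The Eckart-Young theorem says that $\tau$ is the optimal rank-$k$ error.

For $0\le s\le h$, choose $x\in[0,k]$ with $t(x)=\tau+s$, reflect $x$ about $k$, and put

$$\Lambda(s)=s+t(2k-x).\tag{1}$$

If $x$ is not unique, then $\lambda_k=0$ and every choice gives $\Lambda(s)=s$. Since $2k-x\ge k$, we have

$$\Lambda(0)=\tau,\qquad s\le\Lambda(s)\le s+\tau.\tag{2}$$

### 2.2. 3D and higher tensors

The input is a collection $X=\{X_1,\dots,X_N\}$ of real tensors of size $n_1\times\dots\times n_d$, which we also view as one tensor with an extra data index. Given $1\le k_i\le n_i$, let

$$J^{opt}=\min_{U_i,M_\ell}\ \sum_{\ell=1}^N\|X_\ell-M_\ell\times_1U_1\cdots\times_dU_d\|^2,\qquad U_i\in\mathbb R^{n_i\times k_i}.\tag{3}$$

The case $N=1$ is Tucker factorization, and general $N$ is D-1 factorization. Write $X_{(i)}$ for the unfolding whose rows are labeled by index $i$. Then $J^{opt}$ is also the minimum of $\|X-C\|^2$ over tensors $C$ with $\operatorname{rank}C_{(i)}\le k_i$ for $i=1,\dots,d$.

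The sequential procedure starts from $X^0=X$. At step $i$ it forms

$$F_i=X^{i-1}_{(i)}\big(X^{i-1}_{(i)}\big)^T,\qquad X^i=X^{i-1}\times_i\Pi_i,$$

where $\Pi_i$ projects onto $k_i$ leading eigenvectors of $F_i$. Ties may be broken arbitrarily. Let $t_i,\tau_i,h_i,\rho_i,\Lambda_i$ be the quantities of §2.1 for $F_i$ and $k_i$. Since $h_i=\|X^i\|^2$, the spectra satisfy

$$t_{i+1}(0)=h_i\qquad(1\le i<d).\tag{4}$$

The projectors act on different indices, so the error of the procedure is

$$J^{seq}=\|X\|^2-\|X^d\|^2=\tau_1+\dots+\tau_d.$$

The theorem of [4] is $\tau_1\le J^{opt}\le J^{seq}$.

Put $S_i=\sum_{j\ge i}\tau_j$, with $S_{d+1}=0$, and define

$$L_{d+1}=0,\qquad L_i=\Lambda_i(L_{i+1}),\qquad L=L_1.\tag{5}$$

By Eqs.(2) and (4) and induction, $L_{i+1}\le S_{i+1}\le h_i$, so the recursion is well defined. Once the eigenvalues are known, it takes $O(n_1+\dots+n_d)$ operations. Our main result is the following.

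**Theorem 1** *For every $X$ and all subspace sizes,*

$$L=\Lambda_1\big(\Lambda_2(\cdots\Lambda_d(0)\cdots)\big)\ \le\ J^{opt}\ \le\ \tau_1+\dots+\tau_d.\tag{6}$$

*Moreover, $L\ge\max_i\tau_i$ and*

$$L\ \ge\ \sum_{i=1}^d\tau_i\prod_{j<i}(1-\rho_j).\tag{7}$$

For a 3D tensor, $F_1,F_2,F_3$ are the matrices $F,G,H$ of [4], and the theorem gives in particular

$$\tau_F+(1-\rho_F)\tau_G+(1-\rho_F)(1-\rho_G)\tau_H\ \le\ J^{opt}\ \le\ \tau_F+\tau_G+\tau_H.$$

**Remark 1** Let $\zeta_i$ be the sum of the eigenvalues of $X_{(i)}X_{(i)}^T$ after the first $k_i$. The standard lower bound behind the factor $d$ is $\max_i\zeta_i\le J^{opt}$. If the index with the largest $\zeta_i$ is processed first, then $\tau_1=\max_i\zeta_i$. By Eq.(7) applied to one step, $L\ge\tau_1+(1-\rho_1)L_2$, and $L_2\ge\max_{i\ge2}\tau_i$. Thus $L$ strictly improves the standard bound whenever $\rho_1<1$ and $J^{seq}>\tau_1$.

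The proof has three steps.

**A) Properties of $\Lambda$.**

**Proposition 2** *The function $\Lambda$ is convex and nondecreasing on $[0,h]$. It satisfies:*

*(a) $\Lambda(s)\ge\tau+(1-\rho)s$.*

*(b) $\Lambda(s)\ge s+t(2k-\tfrac12)$ if $s\le h/2$.*

*(c) $\Lambda(s)\ge s+\tau^2/(\tau+s)$ if $\tau>0$ and $t(k-m)\,t(k+m)\ge\tau^2$ for $m=1,\dots,k$.*

*Proof.* If $\tau=0$, then $\Lambda(s)=s$ and the claims are immediate. Let $\tau>0$, and put $s_m=t(k-m)-\tau$ for $0\le m\le k$. On $[s_{m-1},s_m]$ the function $\Lambda$ is linear with slope

$$1-\lambda_{k+m}/\lambda_{k+1-m}.$$

These slopes are nondecreasing in $m$ and start at $1-\rho\ge0$. This proves convexity, monotonicity and (a).

For (b), $\lambda_1\le h$ gives $t(\tfrac12)=\tau+h-\lambda_1/2\ge\tau+s$. Hence $x\ge\frac12$ in Eq.(1).

For (c), the hypothesis gives $\Lambda(s_m)-s_m=t(k+m)\ge\tau^2/(\tau+s_m)$. Between consecutive nodes, $\Lambda(s)-s$ is linear and $\tau^2/(\tau+s)$ is convex, so the inequality persists. □

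**B) An Eckart-Young theorem with prescribed loss in the leading subspace.**

**Theorem 3** *Let $\Pi$ project onto $k$ leading eigenvectors of $YY^T$. For every projector $R$ of rank at most $k$,*

$$\|Y(I-R)\|^2\ \ge\ \Lambda\big(\|\Pi Y(I-R)\|^2\big).$$

*Proof.* We use the weights from the usual proof of Ky Fan's maximum principle [8], separately on the two sides of the cut. Let $u_j$ be ordered orthonormal eigenvectors of $YY^T$, with $u_1,\dots,u_k$ spanning the range of $\Pi$. For $\lambda_j>0$, the vectors $v_j=Y^Tu_j/\sqrt{\lambda_j}$ are orthonormal. Set $w_j=\|Rv_j\|^2$ for these $j$, and $w_j=0$ otherwise. Then

$$0\le w_j\le1,\qquad \sum_jw_j\le k,\qquad \|u_j^TY(I-R)\|^2=\lambda_j(1-w_j).$$

Let $y=\sum_{j\le k}w_j$. For a given total weight, $\sum\lambda_jw_j$ is largest when the weight fills the earliest positions. Therefore

$$s:=\|\Pi Y(I-R)\|^2=\sum_{j\le k}\lambda_j(1-w_j)\ \ge\ t(y)-\tau.$$

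Also $s\le t(0)-\tau$, so there is $x\in[0,y]$ with $t(x)=\tau+s$. The positions $j>k$ carry total weight at most $k-y\le k-x$. By the same principle,

$$\sum_{j>k}\lambda_j(1-w_j)\ \ge\ t(2k-x).$$

Adding $s$ proves the theorem. □

**C) Proof of Theorem 1.** Let $O_i$ be the minimum of $\|X^{i-1}-C\|^2$ over tensors $C$ with $\operatorname{rank}C_{(j)}\le k_j$ for $i\le j\le d$. Thus $O_1=J^{opt}$ and $O_{d+1}=0$. We show $O_i\ge L_i$ by downward induction.

Let $C$ attain $O_i$. Put $Y=X^{i-1}_{(i)}$, and let $R=C_{(i)}^+C_{(i)}$ be the projector onto the row space of $C_{(i)}$. Then $\operatorname{rank}R\le k_i$ and

$$O_i\ge\|(Y-C_{(i)})(I-R)\|^2=\|Y(I-R)\|^2.$$

The matrix $\Pi_iYR$ is the unfolding of $C\times_i(\Pi_iYC_{(i)}^+)$. Multiplication along index $i$ does not increase the ranks of the other unfoldings, so this tensor is feasible for $O_{i+1}$. Since $\Pi_iY=X^i_{(i)}$,

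$$\|\Pi_iY(I-R)\|^2\ge O_{i+1}\ge L_{i+1}.$$

Theorem 3 and the monotonicity of $\Lambda_i$ give $O_i\ge\Lambda_i(L_{i+1})=L_i$.

The upper bound holds because $X^d$ is feasible for $O_1$. Eq.(2) and Proposition 2(a) give $L\ge L_i\ge\tau_i$. Repeated use of Proposition 2(a) gives Eq.(7). □

### 2.3. Ratio of the two bounds

Eigenvalue ratios at the cut are familiar from the analysis of subspace iteration for matrices [10]. Here they control the distance between the two bounds. Define

$$c_1=1,\qquad c_{j+1}=\tfrac13\Big(c_j+1+2\sqrt{c_j^2-c_j+1}\Big).$$

Thus $c_2=4/3$ and $c_3=(7+2\sqrt{13})/9<1.58$.

**Theorem 4** *(a) For every $X$,*

$$J^{seq}\le(1+\rho_1+\dots+\rho_{d-1})\,L.$$

*(b) Suppose that*

$$t_i(k_i-m)\,t_i(k_i+m)\ge\tau_i^2\qquad(1\le m\le k_i,\ \ i<d).\tag{8}$$

*Then $J^{seq}\le c_dL$, where $c_d\le(1+\sqrt{2d-1})/2$.*

*In both parts, $L$ may be replaced by $J^{opt}$.*

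**Remark 2** Condition (8) holds when $t_i(0),\dots,t_i(2k_i)$ is log-convex. Examples are tails that are geometric or follow a power law $a(j+1)^{-\alpha}$ on this range. For such 3D tensors the factor drops from $3$ to less than $1.58$.

*Proof.* (a) For $i<d$, Proposition 2(a) and $L_{i+1}\le L$ give $\tau_i\le L_i-L_{i+1}+\rho_iL$. Sum these inequalities and add $\tau_d=L_d$.

(b) We show $S_i\le c_{d-i+1}L_i$ by downward induction, starting from $S_d=L_d$. For $i<d$, write $c=c_{d-i}$, $c'=c_{d-i+1}$, $s=L_{i+1}$ and $\tau=\tau_i$. The recursion for $c'$ gives

$$1\le c<c'<c+1,\qquad (c+1-c')^2=4(c'-c)(c'-1).$$

Consequently,

$$c'(s^2+s\tau+\tau^2)-(\tau+cs)(\tau+s)=\big(s\sqrt{c'-c}-\tau\sqrt{c'-1}\big)^2.\tag{9}$$

If $\tau=0$, the induction step follows from $c<c'$. Otherwise Eq.(9) and Proposition 2(c) give

$$S_i\le\tau+cs\le c'\Big(s+\frac{\tau^2}{\tau+s}\Big)\le c'L_i.$$

Finally, $y_j=c_j-\frac12$ satisfies $y_{j+1}=\frac13y_j+\frac23\sqrt{y_j^2+3/4}$. Convexity of the square gives $y_{j+1}^2\le y_j^2+\frac12$, so $y_d^2\le(2d-1)/4$. □

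## 3. Optimality of the bounds

Fix the sizes $n_i$ and $k_i$. Call $d$ nonincreasing lists of nonnegative numbers, of lengths $n_1,\dots,n_d$, *admissible* if they satisfy Eq.(4). Every run of the procedure produces admissible lists, and $L$ and $J^{seq}$ depend only on these lists.

### 3.1. D-1 factorization

**Theorem 5** *Take any admissible lists and any $v\in[L,J^{seq}]$. There are a data set with $N=n_1\cdots n_d$ and a run of the sequential procedure on it such that $F_1,\dots,F_d$ have these spectra and $J^{opt}=v$.*

Hence, for D-1 factorization, neither side of Eq.(6) can be improved as a function of these spectra, for any admissible choice of them.

**A) Reduction to covariance matrices.** A data set defines the positive semidefinite (PSD) matrix

$$\Omega=\sum_\ell\operatorname{vec}(X_\ell)\operatorname{vec}(X_\ell)^T$$

on $\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_d}$. Every PSD matrix arises in this way with $N=n_1\cdots n_d$. Optimizing the cores in Eq.(3) gives

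$$J^{opt}=\min_{P_1,\dots,P_d}\operatorname{tr}\big[\Omega\,(I-P_1\otimes\dots\otimes P_d)\big],\tag{10}$$

where $P_i$ ranges over projectors of rank $k_i$.

Let $D_i$ be the diagonal matrix holding the $i$-th list, and let $\Pi_i$ project onto the first $k_i$ coordinates. With these projectors, $F_i$ is obtained by multiplying $\Omega$ on both sides by $\Pi_1\otimes\dots\otimes\Pi_{i-1}\otimes I$ and tracing out all factors except the $i$-th. This operation is linear in $\Omega$. We say that $\Omega$ *realizes* the lists if it gives $F_i=D_i$ for all $i$. In that case the $\Pi_i$ form a valid run of the procedure.

**B) Splitting one spectrum.**

**Proposition 6** *Let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ as in §2.1, let $\Pi$ project onto the first $k$ coordinates, and let $0\le s\le h$. There are PSD matrices $A,B$ with*

$$A+B=D,\qquad\operatorname{rank}A\le k,\qquad\operatorname{tr}(\Pi B)=s,\qquad\operatorname{tr}B=\Lambda(s).$$

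*Proof.* For $s=0$, take $A=\Pi D$ and $B=D-A$. For $s>0$, write the point $x<k$ of Eq.(1) as $x=p+\theta$, with $p$ an integer and $0\le\theta<1$. Pad $D$ with zeros to size at least $2k$, and set

$$z=\sqrt\theta\,\mathbf e_{p+1}+\sqrt{1-\theta}\,\mathbf e_{2k-p},\qquad W=\sum_{j\le p}\mathbf e_j\mathbf e_j^T+\sum_{k<j<2k-p}\mathbf e_j\mathbf e_j^T+zz^T.$$

Then $W$ is a projector of rank $k$. Take $A=D^{1/2}WD^{1/2}$ and $B=D^{1/2}(I-W)D^{1/2}$, and delete the padded rows and columns, which vanish. The first $k$ diagonal entries of $B$ sum to $t(x)-\tau=s$. The others sum to $t(2k-x)$. □

**C) The lower endpoint.** We construct subspaces $\mathcal V_i\subseteq\mathbb R^{n_i}$ of dimension $k_i$ and PSD matrices $\Gamma_i,\Delta_i$ on the factors $i,\dots,d$ such that:

- $\Gamma_i+\Delta_i$ realizes the lists $i,\dots,d$;
- the range of $\Gamma_i$ lies in $\mathcal V_i\otimes\dots\otimes\mathcal V_d$;
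- $\operatorname{tr}\Delta_i=L_i$.

Start with the scalars $\Gamma_{d+1}=h_d$ and $\Delta_{d+1}=0$. Given stage $i+1$, put $s=L_{i+1}$. The trace of $\Gamma_{i+1}+\Delta_{i+1}$ is $h_i$, by Eq.(4) when $i<d$. So we can write

$$\Gamma_{i+1}=(h_i-s)\hat\Gamma,\qquad\Delta_{i+1}=s\hat\Delta,$$

where $\hat\Gamma,\hat\Delta$ are PSD of trace one and $\hat\Gamma$ has range in $\mathcal V_{i+1}\otimes\dots\otimes\mathcal V_d$. If a coefficient is zero, choose any matrix with these properties.

Apply Proposition 6 to $D_i$ and $s$. Choose $\mathcal V_i$ to contain the range of $A$, and set

$$\Gamma_i=A\otimes\hat\Gamma,\qquad\Delta_i=B\otimes\hat\Delta.$$

Tracing the later factors out of $\Gamma_i+\Delta_i$ gives $A+B=D_i$. Applying $\Pi_i$ and tracing out factor $i$ gives

$$\operatorname{tr}(\Pi_iA)\,\hat\Gamma+\operatorname{tr}(\Pi_iB)\,\hat\Delta=\Gamma_{i+1}+\Delta_{i+1}.$$

Also $\operatorname{tr}\Delta_i=\Lambda_i(s)=L_i$, so all three properties hold at stage $i$.

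Let $\Omega_-=\Gamma_1+\Delta_1$. Choosing $P_i$ to project onto $\mathcal V_i$ in Eq.(10) gives $J^{opt}\le\operatorname{tr}\Delta_1=L$. By Theorem 1, $J^{opt}=L$.

**D) The remaining values.** If $t_1(0)=0$, all lists vanish and we are done. Otherwise every $h_i$ is positive, and

$$\Omega_+=\frac{D_1\otimes\dots\otimes D_d}{h_1\cdots h_{d-1}}$$

realizes the lists by Eq.(4). Since $\operatorname{tr}(P_iD_i)\le h_i$, we have $\operatorname{tr}[\Omega_+(P_1\otimes\dots\otimes P_d)]\le h_d$. Its optimal error is therefore $t_1(0)-h_d=J^{seq}$.

By linearity, every matrix on the segment from $\Omega_-$ to $\Omega_+$ realizes the same lists. The minimum in Eq.(10) is continuous in $\Omega$, so it takes every value in $[L,J^{seq}]$ on this segment. This proves Theorem 5. □

### 3.2. Tucker factorization

Without a data index, some admissible lists do not occur. For instance, $F_3$ has rank at most $k_1k_2$ for a 3D tensor. Such obstructions disappear after replication. The *$q$-fold replication* of the lists replaces each entry $\lambda$ by $q$ copies of $\lambda/q$, and replaces $n_i,k_i$ by $qn_i,qk_i$. The tail functions become $y\mapsto t_i(y/q)$, so $\tau_i$, $\rho_i$, $\Lambda_i$ and $L$ are unchanged.

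**Theorem 7** *Let $d\ge3$. Take any admissible lists and any odd $q\ge n_1\cdots n_d$. There are a single tensor of order $d$ and a run of the procedure on it whose spectra are the $q$-fold replication of the lists and for which $J^{opt}=L$.*

*Proof.* Take $X_1,\dots,X_N$ from Theorem 5 with $v=L$, so that $N\le q$. We encode the data index in the other indices with the tensors

$$Z_\ell=q^{-1/2}\sum_{a\in\mathbb Z_q}\mathbf e_{a+\ell}\otimes\mathbf e_{a-\ell}\otimes\mathbf e_a\otimes\dots\otimes\mathbf e_a\qquad(1\le\ell\le N)$$

of order $d$. For $d=3$, this is the three-share secret sharing code of Cleve, Gottesman and Lo [2].

Since $q$ is odd, any $d-1$ entries of $(a+\ell,a-\ell,a,\dots,a)$ determine $a$ and $\ell$. Hence, for every $i$,

$$(Z_\ell)_{(i)}(Z_{\ell'})_{(i)}^T=\delta_{\ell\ell'}\,I/q.\tag{11}$$

In particular the $Z_\ell$ are orthonormal.

Let $T=\sum_\ell X_\ell\boxtimes Z_\ell$, where $\boxtimes$ is the Kronecker product that merges the $i$-th indices of its two factors for each $i$. After the projectors $\Pi_j\otimes I$ with $j<i$ are applied, $T$ becomes $\sum_\ell X^{i-1}_\ell\boxtimes Z_\ell$. By Eq.(11), its $i$-th covariance matrix is $D_i\otimes I/q$. So these projectors form a valid run with the replicated spectra.

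Let $P_i$ be optimal for the original data. By orthonormality of the $Z_\ell$, the projectors $P_i\otimes I$ have error $L$ on $T$. Theorem 1 shows that this is optimal. □

### 3.3. The constants of Theorem 4

**Proposition 8** *For any $\rho_1,\dots,\rho_{d-1}\in[0,1]$, some instance and run with these ratios have $J^{seq}/J^{opt}=1+\sum_{i<d}\rho_i$. Some instance and run satisfying Eq.(8) have $J^{seq}/J^{opt}=c_d$. Both statements hold for D-1 factorization, and for Tucker factorization when $d\ge3$.*

*Proof.* Take all $k_i=2$. We give admissible lists for which $J^{seq}/L$ has the stated value.

For the first claim, put $\rho_d=1$ and use the lists $(b_i,1,\rho_i)$, where $b_d=1$ and $b_i=b_{i+1}+\rho_{i+1}$. Then $L_d=1$ and $\Lambda_i(1)=1+t_i(3)=1$. Thus $L=1$ and $J^{seq}=1+\sum_{i<d}\rho_i$.

For the second claim, let the last list be $(b_d,1,1)$. For $i=d-1,\dots,1$, with $s,c,c'$ as in Eq.(9), put

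$$\tau=s\sqrt{\frac{c'-c}{c'-1}}\in(0,s],\qquad r=\frac{\tau}{\tau+s},$$

and use the list $(b_i,\ s,\ rs,\ r^2s,\ r^2\tau)$. Its tails at $1,2,3,4$ are $\tau/r,\ \tau,\ r\tau,\ r^2\tau$. Hence $\Lambda_i(s)=s+\tau^2/(\tau+s)$, independently of $b_i$. The right side of Eq.(9) vanishes, so $S_i=c'L_i$ by induction. Eq.(4) determines each $b_i$ as $b_d$ plus a constant. For large $b_d$, the lists are nonincreasing and satisfy Eq.(8).

Now apply Theorems 5 and 7. Replication preserves Eq.(8), because a linearly interpolated tail value is at least the corresponding weighted geometric mean of its two neighbors. □

Letting all $\rho_i$ tend to $1$ recovers the worst-case factor $d$ of [7].

## 4. Error bounds over a range of subspace sizes

Subspace sizes are usually selected from a range. We now show that no tensor of high order is close to the worst case on much of that range.

Fix $X$ and integers $1\le K_i\le n_i$. Let $k_1,\dots,k_d$ be independent, with $k_i$ uniform on $\{1,\dots,K_i\}$. We assume that ties at each step are broken by a fixed rule that does not use later sizes, as any deterministic eigensolver does. Then the function $t_i$ depends only on $k_1,\dots,k_{i-1}$.

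**Theorem 9** *For every $X$, every $d$ and every such box,*

$$\mathbb E\,J^{seq}\ \le\ 2\,\mathbb E\,L\ \le\ 2\,\mathbb E\,J^{opt},\tag{12}$$

*and for every $u\ge0$,*

$$\Pr\big[J^{seq}>(7+u)\,J^{opt}\big]\ \le\ 2\,(4/5)^u.\tag{13}$$

**A) The average.** Let $\mathbb E_i$ average over $k_i,\dots,k_d$ with the earlier sizes fixed. We show $\mathbb E_iL_i\ge\frac12\mathbb E_iS_i$ by downward induction, the case $i=d+1$ being trivial.

Fix $k_1,\dots,k_i$, which fixes $\Lambda_i$. Put $s=\frac12\mathbb E_{i+1}S_{i+1}\le h_i/2$. Jensen's inequality, the induction hypothesis and Proposition 2(b) give

$$\mathbb E_{i+1}L_i\ \ge\ \Lambda_i(\mathbb E_{i+1}L_{i+1})\ \ge\ \Lambda_i(s)\ \ge\ s+t_i(2k_i-\tfrac12).$$

Average over $k_i$ and use

$$\sum_{k=1}^{K_i}t_i(2k-\tfrac12)=\frac12\sum_{j=1}^{2K_i}t_i(j)\ \ge\ \frac12\sum_{k=1}^{K_i}t_i(k).$$

This completes the induction and proves Eq.(12).

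**B) Two pointwise bounds.** Put $\eta_i=t_i(2k_i-1)\le\tau_i$. We claim that $L_i\ge\frac12\sum_{j\ge i}\eta_j$. Indeed, $s=\frac12\sum_{j>i}\eta_j$ is at most $h_i/2$, so induction and Proposition 2(b) give $L_i\ge\Lambda_i(s)\ge s+\eta_i/2$.

Next, $F_i\preceq X_{(i)}X_{(i)}^T$, so $\tau_i\le\zeta_i$, with $\zeta_i$ as in Remark 1. Thus

$$\sum_i\eta_i\le2J^{opt},\qquad\eta_i\le\tau_i\le\zeta_i\le J^{opt}.\tag{14}$$

Note that $\zeta_i=\zeta_i(k_i)$ depends on $k_i$ alone.

**C) An exponential moment.** This step is the usual Chernoff argument for adapted sequences. Fix a number $\theta>0$, and put

$$a_i=\min(\tau_i/\theta,1),\qquad b_i=\min(\eta_i/\theta,1),\qquad\gamma=8/5.$$

The number $a_i-3b_i$ is the average of $0,1,-2$ with weights $1-a_i,\ a_i-b_i,\ b_i$. Since $\gamma-1=\frac35\le1-\gamma^{-2}$, convexity gives

$$\gamma^{a_i-3b_i}\le1+\tfrac35(a_i-2b_i).$$

Given $k_1,\dots,k_{i-1}$, the sequence $\alpha_j=\min(t_i(j)/\theta,1)$ is nonnegative and nonincreasing. Hence $\sum_{k\le K_i}\alpha_k\le2\sum_{k\le K_i}\alpha_{2k-1}$, and the conditional mean of $\gamma^{a_i-3b_i}$ is at most $1$.

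Fixing one size $k_g=\kappa$ leaves the others independent and uniform. Averaging over them from last to first and applying Markov's inequality, we obtain

$$\Pr\Big[\sum_{i\ne g}(a_i-3b_i)>u\ \Big|\ k_g=\kappa\Big]\le\gamma^{-u}.\tag{15}$$

**D) The choice of $\theta$.** List all pairs $(i,\kappa)$ with $1\le\kappa\le K_i$ in nondecreasing order of $\zeta_i(\kappa)$, breaking ties arbitrarily. For a pair $\pi=(g,\kappa)$, let $\mathcal E_\pi$ be the event that $k_g=\kappa$ and all other pairs $(i,k_i)$ precede $\pi$. These events partition the box. Let $p_i(\pi)$ be the probability that $(i,k_i)$ is at or before $\pi$. Then

$$\Pr[\mathcal E_\pi\mid k_g=\kappa]=\prod_{i\ne g}p_i(\pi).$$

For this $\pi$, take $\theta=\zeta_g(\kappa)$. On $\mathcal E_\pi$, Eq.(14) gives $\eta_i\le\tau_i\le\theta\le J^{opt}$ for all $i$. If $\theta=0$, then $J^{seq}=0$ on $\mathcal E_\pi$. Otherwise, on $\mathcal E_\pi$,

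$$J^{seq}=\tau_g+3\sum_{i\ne g}\eta_i+\theta\sum_{i\ne g}(a_i-3b_i)\ \le\ 7J^{opt}+\theta\sum_{i\ne g}(a_i-3b_i).$$

So on $\mathcal E_\pi$ the event in Eq.(13) implies the event in Eq.(15). The probability in Eq.(13) is therefore at most

$$\sum_{\pi=(g,\kappa)}\frac1{K_g}\min\Big\{\gamma^{-u},\ \prod_{i\ne g}p_i(\pi)\Big\}\ \le\ \gamma^{-u/2}\sum_{\pi=(g,\kappa)}\frac1{K_g}\prod_{i\ne g}\sqrt{p_i(\pi)}.$$

As we move through the list, $\prod_i\sqrt{p_i}$ increases from $0$ to $1$. At $\pi=(g,\kappa)$ only $p_g$ changes. It grows by $1/K_g$, so $\sqrt{p_g}$ grows by at least $1/(2K_g)$. The last sum is thus at most $2$. Since $\gamma^{-1/2}<4/5$, Eq.(13) follows. □

**Remark 3** The constant $2$ in Eq.(12) cannot be lowered, already for $d=3$, $N=1$ and all $K_i=1$. Let the two slices along the first index be $\operatorname{diag}(I_n,0)$ and $\operatorname{diag}(0_n,\sqrt{n-1})$. Then $J^{seq}=2n-2$, while keeping the second slice has error $n$.

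**Remark 4** Eq.(13) improves on the factor $d$ only when $d>10$. Its exponential form is necessary for a bound independent of $d$. The first example of Proposition 8, with all $\rho_i$ near $1$, has ratio above $d-1$ on at least a fraction $3^{-d}$ of the box $\{1,2,3\}^d$.

## 5. Worked examples

Both examples are exact calculations with $d=3$.

### 5.1. Spectra with a gap

Take the four data tensors

$$\sqrt{10}\,\mathbf e_1\otimes\mathbf e_1\otimes\mathbf e_1,\qquad\mathbf e_2\otimes\mathbf e_1\otimes\mathbf e_1,\qquad\mathbf e_1\otimes\mathbf e_2\otimes\mathbf e_1,\qquad\mathbf e_1\otimes\mathbf e_1\otimes\mathbf e_2,$$

with all $k_i=1$. The spectra are $(12,1)$, $(11,1)$ and $(10,1)$. For every ordering of the indices, the bounds of [4] give $1\le J^{opt}\le3$. Eq.(5) gives $L_3=1$, $L_2=21/11$ and $L_1=11/4$, so $2.75\le J^{opt}\le3$.

### 5.2. Gradually decaying spectra

Take all $k_i=2$ and the admissible lists

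$$(16,4,2,1,1),\qquad(12,4,2,1,1),\qquad(8,4,2,1,1).$$

The bounds of [4] give $4\le J^{opt}\le12$. Eq.(5) gives

$$L_3=4,\qquad L_2=4+t_2(3)=6,\qquad L_1=6+t_1(25/8)=63/8.$$

By Theorems 1 and 5, the optimal D-1 errors of data sets with these spectra fill exactly the interval $[7.875,\,12]$.

## 6. Conclusion

The eigenvalues computed during sequential truncation give a stronger lower bound on the optimal error than the discarded sums alone, at negligible extra cost. For D-1 factorization, the resulting interval is exactly the set of optimal errors compatible with the spectra. For Tucker factorization of order at least three, its lower endpoint is attained after replication. We have not determined the exact range for a single tensor of fixed size. The bound yields sharp factors under gap and decay conditions, and factors independent of the order when the subspace sizes are uniform in a box $1\le k_i\le K_i$.
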